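# Tangent cones under Hölder metric subregularity: the critical order 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which closed cones occur, after zero coordinates are adjoined, as tangent cones to the zero set of a $C^3$ mapping between Banach spaces that is metrically subregular of order $\gamma$ and whose derivative has closed range. For $\gamma>1/2$ they are the subspaces. For $1/3<\gamma\le1/2$ they are the zero sets of quadratic mappings with an error bound of order $3\gamma-1$ on the unit sphere. For $\gamma\le1/3$ every closed cone occurs, even for equations of degree two. For $C^\infty$ systems in finite dimensions, the cones that occur at order $1/3$ are exactly the closed semialgebraic ones. Hence, for $C^3$ mappings, the second-order tangent cone formula of Ngai, Tron and Tinh extends from order $1/2$ to every order above $1/3$, and no further. Without the closed range hypothesis, every order below $1/2$ already allows every closed cone of a separable Hilbert space.

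**Mathematics Subject Classification:** 49J52, 49J53, 14P10, 90C30.

**Key words:** Hölder metric subregularity, Error bound, Tangent cone, Quadratic mapping, Semialgebraic cone.

## 1 Introduction

Consider an equation
$$F(x)=0,$$
where $F:X\to Y$ acts between real Banach spaces and $F(0)=0$. Let $M=F^{-1}(0)$. Optimality conditions for problems with this constraint rest on the tangent cone
$$T(M,0)=\{u\in X:\ \exists\, t_k\downarrow0,\ u_k\to u,\ t_ku_k\in M\}.$$
If $F$ is $C^1$ and $F'(0)$ is onto, this cone is $\operatorname{Ker}F'(0)$, by the Lyusternik theorem. In the degenerate case, second derivatives describe it under 2-regularity and related conditions; see [1, 6]. Ngai, Tron and Tinh [8] replaced such conditions by the following error bound.

**Definition 1** ([8]) *Let $\gamma\in(0,1]$. The mapping $F$ is $\gamma$-subregular in direction $u$ if there are $\tau,\delta>0$ such that*
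$$d(x,M)\le\tau\|F(x)\|^\gamma\quad\text{for all }x\in B(0,\delta)\cap\operatorname{cone}B(u,\delta).$$
*It is $\gamma$-subregular if this holds for $u=0$, that is, on a neighborhood of the origin.*

Suppose that $F$ is twice differentiable at $0$, that $\operatorname{Im}F'(0)$ is closed, and that $F$ is $1/2$-subregular in all directions of $\operatorname{Ker}F'(0)$. Theorem 36 of [8] then states that
$$T(M,0)=\{u\in\operatorname{Ker}F'(0):\ F''(0)(u,u)\in\operatorname{Im}F'(0)\}.\tag{1}$$

We ask how far the order $1/2$ can be lowered, and what can be said about the tangent cone once (1) fails. The $C^2$ functions $|x|^{1/\gamma}$, $\gamma<1/2$, show that some additional smoothness is needed. We use the following hypothesis, which holds for $C^3$ mappings whose derivative at $0$ has closed range.

**Assumption (A).** *$F(x)=Ax+P(x)+O(\|x\|^3)$, where $A$ is a bounded linear operator with closed range and $P$ is a quadratic mapping.*

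Here a *quadratic mapping* has the form $x\mapsto B(x,x)$ with $B$ bounded and bilinear. All polynomial mappings are continuous, and all cones contain $0$.

The cusp $x_1^3-x_2^2=0$ is $1/3$-subregular. Its tangent cone is a ray, whereas (1) gives a line. One might expect a more elaborate formula to describe a moderately larger class of cones at order $1/3$. We show that in fact all cones appear at once.

**Definition 2** *A closed cone $K$ in a Banach space $E$ is $\gamma$-realizable if there are Banach spaces $Z,Y$ and a $\gamma$-subregular mapping $F:E\times Z\to Y$ satisfying (A) such that*
$$T(F^{-1}(0),0)=K\times\{0\}.$$
*We call $F$ a $\gamma$-realization of $K$. It is finite dimensional if $E,Z,Y$ are.*

For $\theta\in(0,1/2]$, we say that $K$ has property $(Q_\theta)$ if there are a quadratic mapping $Q$ from $E$ to a Banach space and a constant $\kappa$ such that
$$Q=0\ \text{ on }K,\qquad d(u,K)\le\kappa\|Q(u)\|^\theta\ \text{ whenever }\|u\|=1.\tag{$Q_\theta$}$$
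Our main result, Theorem 5, is the following classification.

| Order | The $\gamma$-realizable cones |
|---|---|
| $1/2<\gamma\le1$ | closed subspaces |
| $1/3<\gamma\le1/2$ | closed cones with property $(Q_{3\gamma-1})$ |
| $0<\gamma\le1/3$ | all closed cones |

In every row, the realization can be chosen polynomial of degree at most two. Three further results complete the picture.

- For $\gamma\le1/3$, the cones with a finite dimensional $C^\infty$ realization are exactly the closed semialgebraic cones. The other two rows hold in finite dimensions too, except possibly for $4/9<\gamma<1/2$, a range we leave open (Theorem 9).
- On a separable Hilbert space, eight scalar equations of degree at most three produce, at order $1/3$, any closed subcone of the boundary of the Lorentz cone, with zero coordinates adjoined (Theorem 13).
- Without closedness of $\operatorname{Im}A$, the order $1/2$ of [8] cannot be relaxed by any factor tending to infinity (Theorem 14).

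The closest earlier realization theorem is due to Ferrarotti, Fortuna and Wilson [4]: every closed semialgebraic cone of positive codimension is the tangent cone of a real algebraic set. Their theorem needs no extra variables, but it prescribes no error bound. Here the order of the error bound is fixed in advance, and extra variables are then unavoidable (Remark 8). The results in [1, 6, 8], like the recent ones on second-order tangent sets [7] and on higher-order covering estimates [9], give sufficient conditions. We know of no earlier converse that describes the cones compatible with a given order.

Section 2 proves the necessary conditions. Section 3 constructs the realizations, first in Banach spaces and then in finite dimensions. Section 4 treats a fixed number of equations, and Section 5 the closed range hypothesis.

Throughout, $C$ and the constants in $O(\cdot)$ do not depend on the point under consideration. The norm on a product dominates the norm of each component, and $\mathbf 1_i$ denotes the $i$-th unit vector of $\ell^2(I)$.

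## 2 Tangent cones above the order 1/3

The first proposition is a small variation of the argument in [8, Section 5].

**Proposition 3** *Let $F$ satisfy (A), and put $T_2=\{u\in\operatorname{Ker}A:P(u)\in\operatorname{Im}A\}$.*

*(i) $T(M,0)\subseteq T_2$.*

*(ii) If $u\in T_2$ and $F$ is $\gamma$-subregular in direction $u$ with $\gamma>1/3$, then $d(tu,M)=o(t)$ as $t\downarrow0$.*

*(iii) The same conclusion holds if $u\in\operatorname{Ker}A$ and $F$ is $\gamma$-subregular in direction $u$ with $\gamma>1/2$.*

*In particular, (1) holds if $F$ is $\gamma$-subregular for some $\gamma>1/3$.*

*Proof.* If $t_ku_k\in M$, $t_k\downarrow0$ and $u_k\to u$, then $Au_k/t_k+P(u_k)\to0$. This gives (i).

For (ii), choose $w$ with $Aw=-P(u)$. For small $t>0$, the point $tu+t^2w$ lies in the set of Definition 1, and $F(tu+t^2w)=O(t^3)$. Hence $d(tu,M)=O(t^2)+O(t^{3\gamma})$.

For (iii), use $F(tu)=O(t^2)$. □

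The error bound also passes to the quadratic part, with a loss in the order. This complements [8, Proposition 19], where subregularity passes to the contingent derivative of order $1/\gamma$ under a compactness hypothesis. The proof is an iteration of Lyusternik–Graves type.

**Theorem 4** *Let $F$ satisfy (A) and be $\gamma$-subregular, with $1/3<\gamma\le1/2$. Then $T:=T(M,0)$ has property $(Q_\theta)$ with $\theta=3\gamma-1$.*

*Proof.* Put $N=\operatorname{Ker}A$, and let $q$ be the composition of $P$ with the quotient map $Y\to Y/\operatorname{Im}A$. By Proposition 3, $T=\{v\in N:q(v)=0\}$. By the open mapping theorem, each $y\in\operatorname{Im}A$ has a preimage of norm at most $C\|y\|$.

*Claim. There are $C_1,\rho_0>0$ with the following property. If $v\in N$, $\|v\|\le3$, $0<\rho\le\rho_0$ and $\|q(v)\|\le\rho$, then some $v'\in N$ satisfies*
$$\|q(v')\|\le\rho/2,\qquad\|v'-v\|\le C_1\rho^\theta.$$

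Choose $w$ with $\|Aw+P(v)\|\le2\rho$ and $\|w\|\le C$. Let $t=\varepsilon\rho$, where $\varepsilon\in(0,1)$ is fixed below. The constants denoted by $C$ will not depend on $\varepsilon$. By (A),
$$\|F(tv+t^2w)\|\le2t^2\rho+Ct^3\le C\rho^3.$$
So there is a point $t\xi\in M$ within $C\rho^{3\gamma}$ of $tv+t^2w$, and
$$\|\xi-v\|\le C\varepsilon^{-1}\rho^\theta.$$
If $\rho_0$ is small in terms of $\varepsilon$, then $\|\xi\|\le4$. The equation $F(t\xi)=0$ and (A) now give $\|A\xi\|\le Ct$ and $\|q(\xi)\|\le Ct$. Choose $v'\in N$ with $\|v'-\xi\|\le Ct$. Then $\|q(v')\|\le C\varepsilon\rho$. Fixing $\varepsilon$ small, and then $\rho_0$, proves the claim.

Decrease $\rho_0$ so that $C_1\rho_0^\theta/(1-2^{-\theta})\le1$. Let $v_0\in N$, $\|v_0\|\le2$ and $0<\rho:=\|q(v_0)\|\le\rho_0$. Apply the claim successively with $\rho,\rho/2,\rho/4,\dots$ The resulting points stay in the ball of radius $3$ and converge to a point of $T$. Thus
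$$d(v_0,T)\le C\|q(v_0)\|^\theta.\tag{2}$$
Since $0\in T$, (2) also holds when $\|q(v_0)\|>\rho_0$, with a larger constant.

Finally, define
$$Q(v)=\big(q(v),(\varphi(v)Av)_{\varphi\in B_{X^*}}\big)\in(Y/\operatorname{Im}A)\times\ell^\infty(B_{X^*};Y),$$
where $B_{X^*}$ is the dual unit ball. This quadratic mapping vanishes on $T$. Let $\|v\|=1$ and $\rho=\|Q(v)\|$, so that $\|q(v)\|,\|Av\|\le\rho$. There is $v_0\in N$ with $\|v-v_0\|\le C\rho$. For small $\rho$ we have $\|v_0\|\le2$ and $\|q(v_0)\|\le C\rho$, and (2) gives $d(v,T)\le C\rho^\theta$. For the remaining $\rho$, use $d(v,T)\le1$. □

## 3 Realization of prescribed cones

### 3.1 Banach spaces

**Theorem 5** *Let $K$ be a closed cone in a Banach space $E$, and let $\gamma\in(0,1]$.*

*(i) If $\gamma>1/2$, then $K$ is $\gamma$-realizable if and only if it is a subspace.*

*(ii) If $1/3<\gamma\le1/2$, then $K$ is $\gamma$-realizable if and only if it has property $(Q_{3\gamma-1})$.*

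*(iii) If $\gamma\le1/3$, then $K$ is $\gamma$-realizable.*

*Whenever a $\gamma$-realization exists, there is one that is polynomial of degree at most two.*

Our constructions use cubic terms. These are removed by the usual substitution.

**Lemma 6** *Let $F(x)=F_0(x)+\beta(p(x),x)$, where $F_0$ is polynomial of degree at most two, $F_0(0)=0$, $p:X\to V$ is quadratic, and $\beta$ is bounded and bilinear. Put*
$$\tilde F(x,v)=\big(v-p(x),\ F_0(x)+\beta(v,x)\big).$$
*Then $\operatorname{Im}\tilde F'(0)=V\times\operatorname{Im}F'(0)$ and $T(\tilde F^{-1}(0),0)=T(M,0)\times\{0\}$. If $F$ is $\gamma$-subregular, so is $\tilde F$.*

*Proof.* The first identity is immediate. The second holds because $\tilde F^{-1}(0)$ is the graph of $p$ over $M$. Near the origin, $\|F(x)\|\le C\|\tilde F(x,v)\|$ and
$$d\big((x,v),\tilde F^{-1}(0)\big)\le\|v-p(x)\|+Cd(x,M).$$
These inequalities give the last assertion. □

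We agree that every closed cone has property $(Q_0)$, with $Q=0$, $\kappa=1$ and $0^0=1$. Let $K$ have property $(Q_\theta)$ with $\theta\in[0,1/2]$, and put $\gamma=(1+\theta)/3$. By homogeneity, for each fixed $\varepsilon>0$,
$$\|Q(x)\|\le R,\quad\varepsilon\|x\|^3\le R\quad\Longrightarrow\quad d(x,K)\le\kappa\|x\|^{1-2\theta}R^\theta\le CR^\gamma.\tag{3}$$
So $Q$ alone controls the distance when the residual is at least of size $\|x\|^3$. For smaller residuals, we use an auxiliary variable of size $\|x\|^{3/2}$ that selects one ray of $K$.

**Proposition 7** *If $K\ne\{0\}$ has property $(Q_\theta)$ with $\theta\in[0,1/2]$, then $K$ has a polynomial $\gamma$-realization of degree at most two, where $\gamma=(1+\theta)/3$.*

*Proof.* Define $c:E\to\ell^\infty(B_{E^*})$ by $c(x)=(\varphi(x)^3)_{\varphi\in B_{E^*}}$. Then
$$\|c(x)\|=\|x\|^3,\qquad\|c(x)-c(x')\|\le3\max\{\|x\|,\|x'\|\}^2\|x-x'\|.\tag{4}$$
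Let $(e_i)_{i\in I}$ be dense in the set of unit vectors of $K$. Choose $\varphi_i\in B_{E^*}$ with $\varphi_i(e_i)=1$. For $(x,z)\in E\times\ell^2(I)$, put
$$F(x,z)=\Big(Q(x),\ (z_iz_j)_{i\ne j},\ \big(z_i(x-\varphi_i(x)e_i)\big)_{i},\ c(x)-\sum_iz_i^2c(e_i)\Big).$$
The second and third components take values in $\ell^2(I\times I)$ and $\ell^2(I;E)$. We have $F'(0)=0$ and
$$M=\{(se_i,\pm s^{3/2}\mathbf 1_i):\ s\ge0,\ i\in I\}.$$
Since tangent cones are closed, $T(M,0)=K\times\{0\}$.

To prove subregularity, take $(x,z)$ in the unit ball. Put $t=\|x\|$ and $R=\|F(x,z)\|$. We may assume $0<R\le1$. Let $k$ maximize $|z_k|$, and put $\tilde z=z-z_k\mathbf 1_k$. Then
$$R^2\ge\sum_iz_i^2(\|z\|^2-z_i^2)\ge\|z\|^2\|\tilde z\|^2\ge\|\tilde z\|^4.\tag{5}$$
Thus $\|\tilde z\|^2\le R$, and the last component of $F$ gives
$$\|c(x)-z_k^2c(e_k)\|\le2R,\qquad|t^3-z_k^2|\le2R.\tag{6}$$

*Case 1: $t^3\le16R$.* By (5) and (6), $\|z\|\le CR^{1/2}$. Choose $s\ge0$ and $i$ with $\|x-se_i\|\le d(x,K)+R$. Then $s\le2t+R$, so $s^{3/2}\le CR^{1/2}$. By (3), the point $(se_i,s^{3/2}\mathbf 1_i)\in M$ lies within $CR^\gamma$ of $(x,z)$.

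*Case 2: $t^3>16R$.* Now $z_k^2\ge\frac78t^3>14R$. Put $s=\varphi_k(x)$, so that $|s|\le t$. The third component of $F$ gives
$$\|x-se_k\|\le R/|z_k|\le2Rt^{-3/2}\le R^{1/2}.$$
By (4), $\|c(x)-s^3c(e_k)\|\le6R$. Together with (6), this yields $|s^3-z_k^2|\le8R$. Hence $s>0$ and $\big||z_k|-s^{3/2}\big|\le(8R)^{1/2}$. The point $(se_k,\operatorname{sign}(z_k)s^{3/2}\mathbf 1_k)\in M$ therefore lies within $CR^{1/2}\le CR^\gamma$ of $(x,z)$.

Thus $F$ is $\gamma$-subregular. To lower the degree, apply Lemma 6 with $p(x,z)=(\varphi(x)^2)_{\varphi\in B_{E^*}}$. □

*Proof of Theorem 5.* A closed subspace $K$, including $\{0\}$, is realized at order $1$ by the quotient map $E\to E/K$. Conversely, for $\gamma>1/2$, Proposition 3 shows that the tangent cone is $\operatorname{Ker}A$. This proves (i).

Necessity in (ii) follows from Theorem 4, by restricting the quadratic mapping to $E\times\{0\}$. Sufficiency in (ii), and assertion (iii), follow from Proposition 7, since a $\gamma$-realization is also a realization of every smaller order. □

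**Remark 8** (a) If $E$ is a Hilbert space, one may take $c(x)=\|x\|^2x$ and $p(x,z)=\|x\|^2$. All spaces in the realization in (iii) are then Hilbert spaces.

(b) The extra variables cannot be dispensed with. Let $F$ be $C^3$ and $1/3$-subregular, and suppose that $T(M,0)$ has an interior point. The first nonzero Taylor term of $F$ vanishes on $T(M,0)$, so the terms of degrees one, two and three are all zero. Hence $d(x,M)=o(\|x\|)$ and $T(M,0)=X$.

### 3.2 Finite dimensional spaces

**Theorem 9** *Let $K\subseteq\mathbb R^n$ be a closed cone.*

*(i) For $\gamma\le1/3$, $K$ has a finite dimensional $C^\infty$ $\gamma$-realization if and only if it is semialgebraic.*

*(ii) For $\gamma\in(1/3,4/9]\cup[1/2,1]$, if $K$ is $\gamma$-realizable, then it has a finite dimensional $\gamma$-realization.*

*In both cases the finite dimensional realization can be chosen polynomial of degree at most two.*

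We replace the coordinate axes of $\ell^2(I)$ by a cone over a compact algebraic manifold. The next lemma is a version of the uniformization theorem (compare [2]). It is deduced in the standard way from Hironaka's resolution of singularities [5]. Norms in this subsection are Euclidean.

**Lemma 10** *Let $S$ be a nonempty compact semialgebraic subset of the unit sphere of $\mathbb R^n$. There are a compact set $\Sigma\subset\mathbb R^n\times\mathbb R^l$ whose projection is $S$, a number $\Lambda>0$, and a quadratic mapping $G$ of $z=(\alpha,y,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^l$ into a Euclidean space, such that:*

*(a) the zero set of $G$ is $V=\{\alpha(1,e,\sigma):\alpha\in\mathbb R,\ (e,\sigma)\in\Sigma\}$;*

*(b) $\|z\|\,d(z,V)\le C\|G(z)\|$ for all $z$;*

*(c) $\|y\|^2-\alpha^2$ and $\|y\|^2+\|w\|^2-\Lambda\alpha^2$ are components of $G$.*

*Proof.* Call a polynomial mapping $g$ *clean* if its zero set is compact and, near each of its points $\sigma$, is a smooth manifold with tangent space $\operatorname{Ker}g'(\sigma)$. Taylor's formula at a nearest zero shows that $d(\cdot,g^{-1}(0))\le C\|g\|$ near the zero set of a clean mapping. Generators of the ideal of a compact nonsingular real algebraic set form a clean mapping [3, Section 3.3].

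By the finiteness theorem [3, Theorem 2.7.2], $S$ is a finite union of sets $\{f_1\ge0,\dots,f_r\ge0\}$ with polynomials $f_j$. Each of these is the projection of the compact algebraic set $\{f_j(x)=s_j^2,\ j\le r\}$.

Let $W\subset\mathbb R^k$ be a compact irreducible algebraic set. By [5], its Zariski closure is the target of a projective birational morphism from a smooth variety over $\mathbb R$. The real points of this variety form a compact nonsingular algebraic subset of some $\mathbb R^k\times\mathbb P^m(\mathbb R)$. Their projection lies in $W$ and covers $W$ outside an algebraic subset of smaller dimension. Moreover, $\mathbb P^m(\mathbb R)$ is biregularly isomorphic to an algebraic subset of a Euclidean space [3, Theorem 3.4.4].

Induction on the dimension therefore gives $S=\bigcup_{j=1}^J\pi_j(g_j^{-1}(0))$, with $g_j$ clean and $\pi_j$ linear. We may assume that the $g_j$ have a common domain and a common target. Let $L_j$ be the Lagrange interpolation polynomials at $1,\dots,J$. The mapping
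$$(\sigma,s)\mapsto\Big(\prod_j(s-j),\ \sum_jL_j(s)g_j(\sigma)\Big)$$
is clean, and $\pi(\sigma,s)=\sum_jL_j(s)\pi_j(\sigma)$ maps its zero set onto $S$.

Cleanness is preserved when we adjoin a variable $v$ together with an equation $v=f$, where $f$ is a polynomial in the earlier variables, and substitute $v$ for $f$ in the other equations. Do this for the coordinates $y$ of $\pi$ and, one multiplication at a time, for all monomials involved. The result is a clean system of degree at most two.

Next adjoin one more variable, with the equation stating that the squares of all variables sum to $\Lambda$. For large $\Lambda$, this replaces the zero set by a smooth two-sheeted cover and preserves cleanness. Finally add the equation $\|y\|^2=1$, which already holds on the zero set.

Call the resulting mapping $g(y,w)$ and its zero set $\Sigma$. Define $G$ by $G(\alpha,y,w)=\alpha^2g(y/\alpha,w/\alpha)$ for $\alpha\neq0$, extended polynomially. Then (c) holds. It excludes nontrivial zeros with $\alpha=0$, which proves (a). Near each unit vector of $V$, the error bound for $g$ gives $d(z,V)\le C\|G(z)\|$. Compactness of the sphere and homogeneity give (b). □

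**Proposition 11** *Let $K\ne\{0\}$ be a closed semialgebraic cone in $\mathbb R^n$ with property $(Q_\theta)$, where $\theta\in[0,1/3]$. Then $K$ has a finite dimensional polynomial $\gamma$-realization of degree at most two, where $\gamma=(1+\theta)/3$.*

*Proof.* The range of $Q$ spans a finite dimensional space. Apply Lemma 10 to the set of unit vectors of $K$. For $z=(\alpha,y,w)$ and $\beta,\omega\in\mathbb R$, put
$$F(x,z,\beta,\omega)=\big(Q(x),\ G(z),\ \beta x-\alpha y,\ \beta y-\|x\|^2x,\ \alpha\beta-\omega^2,\ \beta^2-\alpha\|x\|^2\big).$$
At a zero of $F$ with $\alpha=0$, all variables vanish. At a zero with $\alpha\ne0$, we have $z=\alpha(1,e,\sigma)$, $\beta\ne0$ and $x=se$, where $s=\alpha^2/\beta$. Moreover $s^3=\alpha\beta=\omega^2$, so $s>0$. It follows that
$$M=\big\{\big(se,\ s^{4/3}(1,e,\sigma),\ s^{5/3},\ \pm s^{3/2}\big):\ s\ge0,\ (e,\sigma)\in\Sigma\big\},\tag{7}$$
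and $T(M,0)=K\times\{0\}$.

Take a point of the unit ball with residual $R=\|F\|\in(0,1]$, and put $t=\|x\|$. Note that $\gamma\le4/9$. A small constant $\varepsilon>0$ is fixed in Case 2.

*Case 1: $\varepsilon t^3\le R$.* By Lemma 10(c), $\big|\|y\|-|\alpha|\big|\le R^{1/2}$. The third and fourth components give
$$|\alpha|\,\|y\|^2\le(|\beta|t+R)\|y\|\le t(t^3+R)+R\|y\|\le CR^{4/3}+R\|y\|.$$
If $\|y\|\ge2R^{1/2}$, the left side is at least $\|y\|^3/2$, while $R\|y\|\le\|y\|^3/4$. So in all cases $\|y\|\le CR^{4/9}$. By Lemma 10(c), $\|z\|\le CR^{4/9}$. The last two components then give $\beta^2\le CR$ and $\omega^2\le CR^{8/9}$.

A point $se\in K$ nearest to $x$ has $s\le2t$, so the auxiliary coordinates of a corresponding point in (7) are also $O(R^{4/9})$. By (3), the distance to $M$ is at most $CR^\gamma$.

*Case 2: $\varepsilon t^3>R$.* Put $r=R/t^3<\varepsilon$ and $\eta=t^{1/3}r\le r$. Write
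$$x=t\hat x,\qquad z=t^{4/3}\hat z,\qquad\beta=t^{5/3}\hat\beta,\qquad\omega=t^{3/2}\hat\omega.$$
Then $\|\hat x\|=1$ and
$$\|G(\hat z)\|\le\eta,\quad\|\hat\beta\hat x-\hat\alpha\hat y\|\le\eta,\quad\|\hat\beta\hat y-\hat x\|\le r,\quad|\hat\alpha\hat\beta-\hat\omega^2|\le r.\tag{8}$$
Since $|\hat\alpha^2-\|\hat y\|^2|\le r$, we have $|\hat\alpha|\|\hat y\|=\|\hat y\|^2+O(r)$. Taking norms in (8) gives
$$|\hat\beta|=\|\hat y\|^2+O(r),\qquad|\hat\beta|\|\hat y\|=1+O(r).$$
For small $\varepsilon$, it follows that $\|\hat y\|$, $|\hat\alpha|$ and $|\hat\beta|$ all equal $1+O(r)$.

By Lemma 10(b), $\hat z=\alpha'(1,e,\sigma)+O(\eta)$ for some $\alpha'\in\mathbb R$ and $(e,\sigma)\in\Sigma$. The second inequality in (8) becomes $\hat\beta\hat x=\alpha'^2e+O(\eta)$, whence
$$\hat x=\operatorname{sign}(\hat\beta)\,e+O(\eta).$$
The third inequality now gives $\alpha'=1+O(r)$. The fourth forces $\hat\beta=1+O(r)$ and $|\hat\omega|=1+O(r)$.

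Compare with the point of (7) given by $s=t$, $(e,\sigma)$ and the sign of $\omega$. The distance to it is at most
$$C(t\eta+t^{4/3}r)=2CRt^{-5/3}\le2CR^{4/9}.$$
Thus $F$ is $\gamma$-subregular. Lemma 6, with $p=\|x\|^2$, lowers the degree. □

*Proof of Theorem 9.* The cone $\{0\}$ is realized by the identity, so let $K\neq\{0\}$. Sufficiency in (i) is Proposition 11 with $\theta=0$.

For necessity, we argue as in [8, Proposition 34]. Let $F$ be a finite dimensional $C^\infty$ $\gamma$-realization, and let $J$ be its Taylor polynomial of degree $k\ge1/\gamma$. By subregularity, $u\in T(M,0)$ if and only if $F(t_ju_j)=o(t_j^k)$ for some $t_j\downarrow0$ and $u_j\to u$. This is equivalent to
$$\forall\varepsilon>0\ \ \exists t\in(0,\varepsilon)\ \ \exists v:\quad\|v-u\|<\varepsilon,\quad\|J(tv)\|\le\varepsilon t^k.$$
By the Tarski–Seidenberg theorem, this condition defines a semialgebraic set.

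For (ii), the case $\gamma>1/2$ follows from the proof of Theorem 5. If $\gamma\le1/2$, then $K$ has property $(Q_{3\gamma-1})$. In particular, $K=Q^{-1}(0)$ is algebraic. For $\gamma\le4/9$, apply Proposition 11. For $\gamma=1/2$, take $F=Q$, which is $1/2$-subregular by homogeneity. □

The middle row of the classification contains infinitely many different classes, already for finite unions of lines. The next example starts from the familiar chain of repeated squares. It adds enough simple zeros that no other choice of quadratic equations can improve the exponent.

**Example 12** *For each $n\ge1$ there is a finite union of lines $K_n\subset\mathbb R^{n+3}$ that is $\gamma$-realizable if and only if $\gamma\le(1+2^{-n})/3$.*

Use coordinates $(x_0,y_1,y_2,w_1,\dots,w_n)$, and put $w_0=0$ and $\ell=4(y_1+y_2)$. Let $Q_n$ have the components
$$y_i^2-x_0y_i\quad(i=1,2),\qquad w_j^2-x_0(w_{j-1}+\ell)\quad(j=1,\dots,n),$$
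and let $K_n=Q_n^{-1}(0)$. The only zero with $x_0=0$ is the origin, so we work in the hyperplane $x_0=1$. There, every zero has $y\in\{0,1\}^2$.

For $y=0$, the only solution is $w=0$. Near this point a residual $\rho$ gives $y=O(\rho)$ and $w_j=O(\rho^{2^{-j}})$. For $y\ne0$, we have $\ell\in\{4,8\}$, and induction gives $1\le|w_j|\le\ell-1$. There are then $2^n$ solutions, each with an invertible triangular Jacobian. By compactness, $K_n$ has property $(Q_{2^{-n}})$.

Now let $f$ be a quadratic form vanishing on $K_n$. Subtract multiples of the components of $Q_n$ to remove the terms $y_i^2$ and $w_j^2$. On $x_0=1$, the remainder is
$$a(y)+\sum_jb_j(y)w_j+\sum_{i<j}c_{ij}w_iw_j,$$
with each $b_j$ affine and $a$ affine in each variable separately.

Fix $y\in\{0,1\}^2\setminus\{0\}$. At a solution, each $w_j$ takes two distinct values once its predecessors are given. By induction on $n$, a polynomial that is affine in each $w_j$ and vanishes at all $2^n$ solutions is zero. Thus $c_{ij}=0$, and $a$ and the $b_j$ vanish at three noncollinear points, so $b_j=0$. Also $a(0)=0$, so $a=0$.

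Consequently every quadratic mapping $Q$ vanishing on $K_n$ is a linear image of $Q_n$, and $\|Q\|\le C\|Q_n\|$. Consider the curve $x_0=1$, $y=0$, $w_j=s^{2^{n-j}}$ as $s\downarrow0$. Along it, $\|Q_n\|=s^{2^n}$, and the distance to $K_n$ is at least $s$. So $(Q_\theta)$ fails for $\theta>2^{-n}$, and Theorem 5 gives the assertion.

## 4 Finitely many equations

The realization in Proposition 7 generally uses infinitely many scalar equations. If the cone is first lifted to the boundary of the Lorentz cone, a fixed number of equations suffices.

**Theorem 13** *Let $K\ne\{0\}$ be a closed cone in a separable Hilbert space $H$ with $\dim H\ge2$. There is a $1/3$-subregular polynomial mapping $F:\mathbb R\times H\times(\mathbb R^3\times\ell^2)\to\mathbb R^8$ of degree three such that*
$$T(M,0)=\{(\|u\|,u):u\in K\}\times\{0\}.$$
*Moreover, no vector $v\ne0$ satisfies $d(tv,M)=o(t)$ as $t\downarrow0$.*

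*Proof.* Choose unit vectors $e_k\in K$, $k\ge1$, such that every unit vector of $K$ is a cluster point of $(e_k)$. Put $\lambda_k=4^{-k}$. For $p=(x_0,x,a_1,a_2,a_3,w)$, define
$$\begin{aligned}
F_1&=\|x\|^2-x_0^2,&F_5&=\textstyle\sum_kw_k^2-a_1^2,\\
F_2&=a_1^2-x_0a_2,&F_6&=\textstyle\sum_k\lambda_kw_k^2-a_1a_2,\\
F_3&=a_1a_2-x_0a_3,&F_7&=\textstyle\sum_k\lambda_k^2w_k^2-a_2^2,\\
F_4&=a_3^2-x_0^3,&F_8&=\textstyle\sum_k\lambda_k^{1/2}w_k(x_0-\langle e_k,x\rangle)-a_1^2.
\end{aligned}$$
These are continuous polynomials. They vanish on the closed set $M'=\{0\}\cup\bigcup_kM_k$, where
$$M_k=\big\{\lambda_k^6(1,u,\lambda_k,\lambda_k^2,\lambda_k^3,\lambda_k\mathbf 1_k):\ \|u\|=1,\ 1-\langle e_k,u\rangle=\lambda_k^{1/2}\big\}.$$
Each $M_k$ is nonempty, and $\lambda_k^{-6}M_k$ lies within $O(\lambda_k^{1/4})$ of $(1,e_k,0)$. So $M'$ has the stated tangent cone. The first coordinate on $M'$ takes only the values $0$ and $4^{-6k}$. Since nonzero tangent vectors have positive first coordinate, the last assertion holds for $M'$.

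Let $p$ be in the unit ball, and let $R\in(0,1]$ be any upper bound for the numbers $|F_j(p)|$. We prove that $d(p,M')\le CR^{1/3}$. This shows both that $M=M'$ near $0$ and that $F$ is $1/3$-subregular.

From $F_5,F_7,F_2$ we get
$$\|w\|^2\le a_1^2+R,\qquad a_2^2\le a_1^2/16+2R,\qquad a_1^2\le(x_0^2+a_2^2)/2+R.$$
Together with $F_1$ and $F_4$, these give
$$\|p\|\le C(|x_0|+R^{1/2}).\tag{9}$$
This settles the case $R\ge\varepsilon|x_0|^3$, for any fixed $\varepsilon>0$.

Suppose now that $r:=R/|x_0|^3<\varepsilon$, with $\varepsilon$ small. By $F_4$, $x_0>0$. Write $p=x_0(1,u,s,s_2,s_3,v)$. The entries are bounded by (9). Put $\rho=R/x_0^2=rx_0$. The first four equations give
$$\|u\|=1+O(\rho),\quad s_2=s^2+O(\rho),\quad s_3=s^3+O(\rho),\quad s^6=x_0(1+O(r)).$$
In particular, $\rho=O(rs^6)$. The next three give $\sum_j\lambda_j^iv_j^2=s^{2+i}+O(\rho)$ for $i=0,1,2$. Hence
$$\|v\|^2=s^2(1+O(r)),\qquad\sum_j(\lambda_j-s)^2v_j^2=O(rs^6).\tag{10}$$
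Therefore some $\lambda=\lambda_k$ satisfies $(\lambda-s)^2=O(rs^4)$, and so $s=\lambda(1+O(r^{1/2}))$.

For $j\ne k$ we then have $|\lambda_j-s|\ge\lambda/2$. By (10),
$$\|v-v_k\mathbf 1_k\|=O(r^{1/2}\lambda^2),\qquad|v_k|=\lambda(1+O(r^{1/2})).$$
Since $(\lambda_j^{1/2})\in\ell^2$, the last equation yields
$$\lambda^{1/2}v_k\,(1-\langle e_k,u\rangle)=\lambda^2(1+O(r^{1/2})).$$
As $1-\langle e_k,u\rangle\ge-Cr\lambda^6$, this is impossible if $v_k<0$. Thus
$$v_k=\lambda(1+O(r^{1/2})),\qquad1-\langle e_k,u\rangle=\lambda^{1/2}(1+O(r^{1/2})).$$
Normalize $u$ and move it along the great circle through $e_k$. This gives a unit vector $u'$ with $1-\langle e_k,u'\rangle=\lambda^{1/2}$ and $\|u-u'\|=O(r^{1/2})$. Since also $x_0=\lambda^6(1+O(r^{1/2}))$, we conclude that
$$d(p,M_k)\le Cx_0r^{1/2}\le Cx_0r^{1/3}=CR^{1/3}.\qquad\square$$

For example, $K$ may be the cone over a Cantor subset of a circle. The semialgebraicity in Theorem 9 thus requires finitely many variables; finitely many equations are not enough. The last assertion of Theorem 13 also shows that the conclusion $d(tu,M)=o(t)$ of Proposition 3 can fail at order $1/3$ in every nonzero tangent direction.

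## 5 The closed range hypothesis

So far $\operatorname{Im}A$ has been closed. Without this hypothesis, the order $1/2$ used in [8] is exactly the right one.

**Theorem 14** *(i) Let $F(x)=Ax+P(x)+o(\|x\|^2)$, with $A$ bounded and linear and $P$ quadratic. If $F$ is $1/2$-subregular, then*
$$T(M,0)=\{u\in\operatorname{Ker}A:\ P(u)\in\operatorname{cl}\operatorname{Im}A\}.$$

*(ii) Let $K\ne\{0\}$ be a closed cone in a separable Hilbert space $H$. Let $\psi:(0,1]\to[1,\infty)$ satisfy $\psi(R)\to\infty$ as $R\downarrow0$. There is a polynomial mapping $F$ of degree two from $H\times\ell^2$ to a Hilbert space such that $T(M,0)=K\times\{0\}$ and*
$$d(p,M)\le C\|F(p)\|^{1/2}\psi(\|F(p)\|)\quad\text{for all }p\notin M\text{ near }0.$$
*For $\psi(R)=1+\log(1/R)$, this mapping is $\gamma$-subregular for every $\gamma<1/2$.*

*Proof.* (i) The inclusion $\subseteq$ is proved as in Proposition 3. For $u\in\operatorname{Ker}A$ and any $w$, subregularity at $tu+t^2w$ gives
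$$\limsup_{t\downarrow0}d(tu,M)/t\le\tau\|Aw+P(u)\|^{1/2}.$$
Taking the infimum over $w$ gives the other inclusion.

(ii) Choose $(e_k)$ as in the proof of Theorem 13. Choose $\zeta_k\in(0,1)$ such that $\zeta_{k+1}\le\zeta_k/8$ and $\psi(R)\ge(k+1)^{3/2}$ whenever $R\le\zeta_k^2$. Put $x_k=k\zeta_ke_k$ and
$$F(x,z)=\Big((z_iz_j)_{i\ne j},\ \big(z_k(z_k-\zeta_k)\big)_k,\ \big(z_k(x-x_k)\big)_k,\ \|x\|^2-\sum_kk^2\zeta_kz_k\Big),$$
with $\ell^2$ norms on the first three components. Then
$$M=\{0\}\cup\{(x_k,\zeta_k\mathbf 1_k):k\ge1\}.$$
Since $\zeta_k/\|x_k\|=1/k\to0$, the tangent cone is $K\times\{0\}$.

Let $R=\|F(x,z)\|\in(0,1]$, and let $k$ maximize $|z_k|$. As in (5), $\|z-z_k\mathbf 1_k\|\le R^{1/2}$. If $|z_k|>R^{1/2}$, then $|z_k-\zeta_k|\le R^{1/2}$ and $\|x-x_k\|\le R^{1/2}$, so $d((x,z),M)\le CR^{1/2}$.

Otherwise all $|z_j|\le R^{1/2}$, and $\|z\|\le2R^{1/2}$. Let $m$ be the number of indices $j$ with $\zeta_j\ge2R^{1/2}$. For $j\le m$ we have $|z_j-\zeta_j|\ge\zeta_j/2$, so $\zeta_j|z_j|\le2R$. For $j>m$ we have $\zeta_j|z_j|\le2\cdot8^{m+1-j}R$. Therefore
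$$\|x\|^2\le R+\sum_jj^2\zeta_j|z_j|\le C(m+1)^3R\le C\psi(R)^2R.$$
So the distance from $(x,z)$ to $0\in M$ is at most $CR^{1/2}\psi(R)$. □
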